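# A COUNTEREXAMPLE TO PANG'S n-PIVOT THEOREM FOR CONCAVE REGRESSION, WITH A SHORT PROOF OF THE HIDDEN MINKOWSKI CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of a 1983 report by Pang states that parametric principal pivoting, with the all-ones parametric vector, solves every concave regression problem on $n+2$ points in at most $n$ pivots. We show that this theorem is false. For equally spaced points with unit weights it holds exactly when $n\le5$, and for $n\ge6$ no positive parametric vector gives the bound for all ordinates. With unequal spacing and $n=4k+1$, the all-ones vector can require at least $2^k$ pivots. We also determine the index sets on which the inequality behind the theorem is always valid. The report's other three theorems are correct, and we prove them in full. In particular, the theorem on matrices with a hidden Minkowski transpose follows from a short continuity argument.

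AMS (MOS) Subject Classification: 90C20, 90C33

Key Words: linear complementarity, parametric principal pivoting, concave regression, $n$-step vector, exponential lower bound, hidden Z

## SIGNIFICANCE AND EXPLANATION

Pang's theorem would give a simple quadratic-time method for fitting a concave curve to data by least squares. Eight data points disprove the theorem, and larger examples show that the method is not polynomially bounded. The corresponding guarantee for matrices with a hidden Minkowski transpose stands, and can be proved without the structure theory of those matrices.

## 1. INTRODUCTION

Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem LCP$(q,M)$ asks for $x$ with

$$y=q+Mx\ge0,\qquad x\ge0,\qquad y^Tx=0 .$$

Pivoting methods can take exponentially many steps on this problem [14], even when $M$ is symmetric positive definite [2]. Pang [16] observed that for a P-matrix (one with positive principal minors), parametric principal pivoting takes at most $n$ steps if its parametric vector $p>0$ satisfies

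$$M_{LL}^{-1}p_L\ge0\quad\text{for every nonempty index set }L. \tag{1}$$

Such a $p$ is now called an $n$-step vector. The result that Pang calls his main theorem [16, Theorem 2] concerns Hildreth's concave regression problem [7]. It asserts that the all-ones vector $e$ satisfies (1) for every matrix arising from that problem, so that $n$ pivots suffice.

Our aim was a simpler proof of this theorem. **No proof is possible, because both of its assertions are false.** We give a counterexample that can be checked by hand, and then prove what survives. For equal spacing and unit weights, an $n$-step vector exists exactly when $n\le5$. For a given $L$, the inequality $M_{LL}^{-1}e_L\ge0$ holds for all spacings and weights exactly when no index outside $L$ has both its neighbours in $L$.

We also show that, with unequal spacing, the number of pivots for $p=e$ can be exponential. Exponential parametric paths were constructed for support vector machines by Gärtner, Jaggi and Maria [5], and for the lasso by Mairal and Yu [10]. From [10, 14] we borrow the plan of adding variables that make the previous path be traversed repeatedly. Here it must be carried out within the five-diagonal matrices of concave regression. Our lower bound concerns this algorithm only. We do not decide whether another method solves concave regression in $O(n^2)$ operations.

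Pang's second class consists of the P-matrices whose transpose is hidden Z in the sense of Mangasarian [11]. This result appeared in Pang and Chandrasekaran [17], and is the one for which that paper is cited in, for example, [6]. We have not been able to consult [17], so the error on concave regression may have been noticed at that time. We know of no published counterexample.

The proof for the second class in [16] rests on a Schur complement lemma from [15]. Morris and Lawrence [13] gave a geometric treatment. The shortest earlier argument we know is that of Morris [12, Theorem 2]. It starts from a positive vector which certifies that a whole family of Z-matrices consists of P-matrices, and applies the Fiedler–Pták theorem [3] to get nonnegative inverses. Our proof needs neither the lemma, the certificate, nor that theorem.

Section 2 describes the algorithm. Section 3 contains the counterexample and the corrected statements, and Section 4 the exponential family. Sections 5 and 6 treat hidden Minkowski matrices and Lemke's method.

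## 2. THE PARAMETRIC PRINCIPAL PIVOTING ALGORITHM

Let $M$ be a P-matrix. We use the classical fact that LCP$(q,M)$ then has exactly one solution for each $q$ [18], and denote it by $\operatorname{sol}(q,M)$. For a fixed $p>0$, put

$$x(\theta)=\operatorname{sol}(q+\theta p,M),\qquad y(\theta)=q+\theta p+Mx(\theta).$$

The algorithm [1, 16] maintains an index set $L$, initially empty. The associated basic solution is

$$x_L=-M_{LL}^{-1}(q+\theta p)_L,\qquad x_i=0\ \ (i\notin L),\qquad y=q+\theta p+Mx .$$

Write the $i$-th basic variable ($x_i$ if $i\in L$, and $y_i$ otherwise) as $\bar q_i+\theta\bar p_i$, and let

$$\bar\theta=\max\{-\bar q_i/\bar p_i:\bar p_i>0\},\qquad \max\emptyset=-\infty. \tag{2}$$

If $\bar\theta\le0$, the algorithm returns the basic solution at $\theta=0$. Otherwise it pivots, moving a maximizing index into or out of $L$.

The current basic solution stays nonnegative as $\theta$ decreases to $\bar\theta$, and there it coincides with the next one. The successive stages therefore trace $x(\theta)$, one affine piece at a time, as $\theta$ falls from $+\infty$ to $0$. At a stage covering the value $\theta$,

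$$x_i(\theta)>0\ \Rightarrow\ i\in L,\qquad y_i(\theta)>0\ \Rightarrow\ i\notin L. \tag{3}$$

Our lower bounds use only these facts, so they hold however ties in (2) are broken. A run that does not stop counts as infinitely many pivots.

**Theorem 1** (Pang [16, Theorem 1]). *If $M$ is a P-matrix and $p>0$ satisfies (1), the algorithm solves LCP$(q,M)$ in at most $n$ pivots.*

**Proof.** Since $\bar p_L=-M_{LL}^{-1}p_L\le0$, the test (2) never selects an index in $L$. So every pivot enlarges $L$. ∎

## 3. THE CONCAVE REGRESSION PROBLEM

A *design* consists of abscissae $\alpha_1<\dots<\alpha_{n+2}$ and positive weights $w_1,\dots,w_{n+2}$. Put $\beta_i=1/(\alpha_{i+1}-\alpha_i)$ and $W=\operatorname{diag}(w_i)$, and define the $n\times(n+2)$ matrix $A$ by

$$(Au)_i=-\beta_iu_i+(\beta_i+\beta_{i+1})u_{i+1}-\beta_{i+1}u_{i+2}.$$

Given ordinates $a$, concave regression minimizes $\sum w_i(u_i-a_i)^2$ subject to $Au\ge0$. The optimality conditions give $u=a+W^{-1}A^Tx$, where $x$ solves LCP$(q,M)$ with

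$$q=Aa,\qquad M=AW^{-1}A^T .$$

As $A$ has full row rank, $M$ is positive definite and every $q$ arises from some $a$.

The *uniform design* has all $\beta_i=w_i=1$. We write $A_0$ and $T=T_n=A_0A_0^T$ for its matrices. Thus $T_{ij}=6,-4,1$ for $|i-j|=0,1,2$, and $T_{ij}=0$ otherwise.

**Theorem 2.** *For the uniform design with $n=6$, the vector $p=e$ violates (1). With this vector and the ordinates*

$$a=(0,0,5,0,-1,2,9,20),$$

*the algorithm takes at least eight pivots.*

**Proof.** For $L=\{1,3,4,5,6\}$ we have

$$T_{LL}=\begin{bmatrix}6&1&0&0&0\\1&6&-4&1&0\\0&-4&6&-4&1\\0&1&-4&6&-4\\0&0&1&-4&6\end{bmatrix},\qquad T_{LL}\begin{bmatrix}-7\\100\\178\\177\\98\end{bmatrix}=58\begin{bmatrix}1\\1\\1\\1\\1\end{bmatrix}.$$

Hence $T_{LL}^{-1}e_L$ has first entry $-7/58$.

The given ordinates yield $q=(-5,10,-4,-4,-4,-4)$. Substitution in $y=q+\theta e+Tx$ verifies the following solutions.

| $\theta$ | $x(\theta)$ | $y(\theta)$ |
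|---|---|---|
| $4$ | $(1/6,0,0,0,0,0)$ | $(0,40/3,1/6,0,0,0)$ |
| $1$ | $(0,0,5,9,9,5)$ | $(1,0,0,0,0,0)$ |
| $0$ | $(35,80,170,220,193,100)/12$ | $0$ |

By (3), index 1 enters $L$, leaves it and enters again. Each of the other five indices enters at least once. ∎

**Remarks.** (i) The set $L$ above is a single index followed by a longer run. This is the last case of the induction in [16], which is treated there only by analogy. With unequal spacing the base case $|L|=2$ fails too. For unit weights, $\beta=(1,1,7,7)$ and $L=\{1,3\}$, the last entry of $M_{LL}^{-1}e_L$ has the sign of $M_{11}-M_{13}=6-7$.

(ii) The streamlined implementation in [16, Section 2] never removes an index from $L$. It stops within $n$ pivots, but its answer can be wrong. On the vector $q+e$ it brings in index 1 first, and so ends with $y_1=0$. The table shows that the true solution has $y_1=1$.

The next two theorems describe what remains of Pang's assertion. An *isolated gap* of $L$ is an index $i\notin L$ with $i-1,i+1\in L$.

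**Theorem 3.** *For a nonempty $L\subseteq\{1,\dots,n\}$ the following are equivalent.*

*(a) $L$ has no isolated gap.*

*(b) $M_{LL}^{-1}p_L>0$ for every design and every $p>0$.*

*(c) $M_{LL}^{-1}e_L\ge0$ for every design.*

**Theorem 4.** *Consider the uniform design. If $n\le5$, then $e$ satisfies (1), so $n$ pivots suffice. If $n\ge6$, then every $p>0$ violates (1) and requires at least $n+2$ pivots for some ordinates.*

We need two lemmas. The first is Lemma 5 of [16], which is correct. We prove it by counting sign changes, a classical method for beams [4].

**Lemma 1.** *For every design, all entries of $M^{-1}$ are positive.*

**Proof.** Let $Mx=p\ge0$ with $p\ne0$. We must show that $x>0$. Put $m=n+2$ and $u=W^{-1}A^Tx$. Then $Au=p$, so $u$ is concave and nonzero. Since $A$ annihilates affine functions,

$$\sum_j w_ju_j\,\ell(\alpha_j)=0\quad\text{for every affine }\ell. \tag{4}$$

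Taking $\ell=1$ shows that $u$ has entries of both signs. By concavity, $\{j:u_j\ge0\}$ is an interval $\{g,\dots,h\}$. If $g=1$, a decreasing $\ell$ with its zero between $\alpha_h$ and $\alpha_{h+1}$ makes the sum in (4) positive. Hence $g>1$, and symmetrically $h<m$.

Let $\varphi$ be the continuous piecewise linear function with nodes $\alpha_j$ that vanishes outside $(\alpha_1,\alpha_m)$ and has $\varphi(\alpha_{i+1})=x_i$. Its slope jumps at $\alpha_j$ by $-(A^Tx)_j=-w_ju_j$. So $\varphi$ increases strictly from $0$ on $[\alpha_1,\alpha_g]$, is concave on $[\alpha_g,\alpha_h]$, and decreases strictly to $0$ on $[\alpha_h,\alpha_m]$. It is therefore positive on $(\alpha_1,\alpha_m)$. ∎

**Lemma 2.** *For any design, if $p>0$ violates (1), then some ordinates require at least $n+2$ pivots.*

**Proof.** Suppose $d=M_{LL}^{-1}p_L$ has $d_i<0$, and put $K=L\setminus\{i\}$. Let $x^0$ be the indicator vector of $K$, let $y^0$ be that of the complement of $L$, and put $q^0=y^0-Mx^0$. Consider LCP$(q^0+tp,M)$.

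For small $t>0$, the basic solution for $L$ is feasible and has $x_i=-td_i>0$. For small $t<0$, the basic solution for $K$ is feasible and has

$$y_i=t\,(p_i-M_{iK}M_{KK}^{-1}p_K)=t\,d_i\,\frac{\det M_{LL}}{\det M_{KK}}>0 .$$

For $t=-\tau$ with $\tau$ large, the solution is $M^{-1}(\tau p-q^0)$, which is positive by Lemma 1. Take $q=q^0-\tau p$. By (3), index $i$ is pivoted at least three times and every other index at least once. ∎

**Proof of Theorem 3.** Under (a), $M_{LL}$ is block diagonal, with one block for each maximal run of consecutive indices. Each block is itself the matrix of a design, so Lemma 1 gives (b). Clearly (b) implies (c).

Suppose that (c) holds and that $i$ is the smallest isolated gap. Let $L^-$ and $L^+$ be the parts of $L$ below and above $i$. Take unit weights, with $\beta_j=\varepsilon$ for $j\le i$ and $\beta_j=1$ for $j>i$. Then $M_{LL}=DT_{LL}D$, where the diagonal matrix $D$ is $\varepsilon$ on $L^-$ and $1$ on $L^+$. Letting $\varepsilon\to0$ in $\varepsilon DM_{LL}^{-1}e_L\ge0$ gives

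$$v\ge0,\qquad T_{LL}v=(e_{L^-},0).$$

The only nonzero entry of $T_{L^+L^-}$ is $T_{i+1,i-1}=1$. The rows in $L^+$ therefore give

$$v_{L^+}^TT_{L^+L^+}v_{L^+}=-v_{i-1}v_{i+1}\le0 .$$

Hence $v_{L^+}=0$, and row $i+1$ gives $v_{i-1}=0$. But now $T_{L^-L^-}v_{L^-}=e_{L^-}$, and $L^-$ has no isolated gap. The first part of the proof gives $v_{i-1}>0$, a contradiction. ∎

**Proof of Theorem 4.** Let $n\le5$. By Theorem 3, only sets with an isolated gap need checking. Up to translation and reflection there are five.

| $L$ | $T_{LL}^{-1}e_L$ |
|---|---|
| $\{1,3\}$ | $(1,1)/7$ |
| $\{1,3,4\}$ | $(10,54,55)/114$ |
| $\{1,3,5\}$ | $(5,4,5)/34$ |
| $\{1,2,4,5\}$ | $(11,10,10,11)/26$ |
| $\{1,3,4,5\}$ | $(0,2,3,2)/2$ |

For $n\ge6$, the matrix $T_6$ is a principal submatrix of $T_n$. By Lemma 2 it thus suffices to show that no $p>0$ satisfies (1) for $T_6$. If one does, so does its reversal, and so does their sum. We may therefore assume that $p=(p_1,p_2,p_3,p_3,p_2,p_1)$.

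If $v$ has support $L$ and $T_{LL}v_L\ge0$, then $v^Tp=(T_{LL}v_L)^TT_{LL}^{-1}p_L\ge0$. We apply this three times.

| $v$ | $T_{LL}v_L$ | $v^Tp$ |
|---|---|---|
| $(21,0,-10,-12,-9,-4)$ | $(116,0,0,0,0)$ | $17p_1-9p_2-22p_3$ |
| $(0,5,0,-2,-2,-1)$ | $(28,0,0,0)$ | $-p_1+3p_2-2p_3$ |
| $(-5,0,30,0,-9,-6)$ | $(0,166,0,0)$ | $-11p_1-9p_2+30p_3$ |

Adding the three inequalities with multipliers $1,6,1$ gives $-4p_3\ge0$, a contradiction. ∎

## 4. THE CASE OF UNEQUAL SPACING

Lengthening the first two intervals of the uniform design is enough to rule out any polynomial bound.

**Theorem 5.** *Let $k\ge1$ and $n=4k+1$. There is a concave regression problem on $n+2$ points, with unit weights and with integer abscissae and ordinates of $O(n)$ bits each, on which the algorithm with $p=e$ takes at least $2^k$ pivots.*

We use a standard estimate in the Euclidean norm. If $S$ is symmetric with least eigenvalue $\lambda>0$, then

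$$\|\operatorname{sol}(q,S)-\operatorname{sol}(q',S)\|\le\|q-q'\|/\lambda. \tag{5}$$

Indeed, two solutions satisfy $(x-x')^T(y-y')\le0$, so $\lambda\|x-x'\|^2\le-(x-x')^T(q-q')$.

The construction chains together copies of $T_3$. Put $b=(-41,24,-6)$, $S_1=T_3$ and $c^1=b$. For $k\ge2$ put

$$S_k=\begin{bmatrix}T_3&E\\E^T&S_{k-1}\end{bmatrix},\qquad c^k=(40^{k-1}b,\ c^{k-1}),$$

where the only nonzero entry of $E$ is $E_{31}=1$. The matrix $S_k$ is $T_{4k-1}$ with every fourth row and column deleted, so it is positive definite. Writing $e_j$ for the $j$-th unit vector, let

$$z^k(s)=\operatorname{sol}(c^k+se_1,S_k).$$

This is continuous in $s$ by (5).

**Lemma 3.** *We have $z^k_1(40^k)=0$. There are points $0=s_0<s_1<\dots<s_{2^k}=40^k$ at which the last coordinate of $z^k$ takes the values $1,0,1,\dots,0,1$.*

**Proof.** We use induction on $k$. Put $\rho=40^{k-1}$. A vector $(v,z')$ with $v\in\mathbb R^3$ equals $z^k(s)$ exactly when $z'=z^{k-1}(v_3)$ and

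$$v\ge0,\qquad \eta:=\rho b+se_1+T_3v+z'_1e_3\ge0,\qquad v^T\eta=0 .$$

For $k=1$ there is no $z'$, and we read $z'_1$ as $0$. In all cases $z'_1\ge0$, and by induction $z'_1=0$ when $v_3=\rho$. This verifies the following solutions.

| $s$ | $v$ | $\eta$ |
|---|---|---|
| $0$ | $\rho\,(8,2,1)$ | $(0,0,0)$ |
| $5\rho$ | $\rho\,(6,0,0)$ | $(0,0,z'_1)$ |
| $40\rho$ | $\rho\,(0,0,1)$ | $(0,20\rho,0)$ |

The last row gives $z^k_1(40^k)=0$, and the three rows settle the case $k=1$.

For $k\ge2$, the coordinate $v_3$ moves continuously from $\rho$ to $0$ and back to $\rho$ as $s$ runs from $0$ to $40\rho$. By the intermediate value theorem, it visits the $2^{k-1}+1$ points of the previous level first in decreasing and then in increasing order. Since $z'=z^{k-1}(v_3)$, this gives the required $2^k+1$ points. ∎

**Proof of Theorem 5.** Let $N=40^k$ and $J=\{i\le n:i\not\equiv2\pmod 4\}$. Then

$$T_{JJ}=\begin{bmatrix}6&e_1^T\\e_1&S_k\end{bmatrix}.$$

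Put $c=(-6N,c^k)$ and $\xi(t)=\operatorname{sol}(c+te_1,T_{JJ})$. This solution has the form $(\xi_1,z^k(\xi_1))$. Since $z^k_1(N)=0$ and $z_1^k(0)\ge0$, the first row shows that

$$\xi(0)=(N,z^k(N)),\qquad \xi(6N)=(0,z^k(0)).$$

By continuity and Lemma 3, the last coordinate of $\xi(t)$ alternates between $1$ and $0$ at $2^k+1$ successive points of $[0,6N]$.

We now choose a design in which $e$ acts almost like $e_1$. Let $H=12n^5N$, and take unit weights and the abscissae

$$-2H,\ -H,\ 0,\ 1,\ \dots,\ n-1 .$$

Row 1 of $A$ is row 1 of $A_0$ divided by $H$, and rows $3,\dots,n$ are those of $A_0$. Hence $M_{JJ}=DT_{JJ}D$ with $D=\operatorname{diag}(1/H,1,\dots,1)$. Set

$$q_J=Dc,\qquad q_i=5H\quad(i\notin J).$$

Then $q=Aa$ for the ordinates

$$a_1=6N,\qquad a_2=a_3=0,\qquad a_{i+2}=2a_{i+1}-a_i-q_i\quad(2\le i\le n).$$

These are integers of absolute value at most $5n^2H$, and $\log H=O(n)$.

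Any $x\in\mathbb R^n$ is recovered from the first $n$ entries of $-A_0^Tx$ by taking partial sums twice. Thus $\|x\|\le n^2\|A_0^Tx\|$, and the least eigenvalue of $T_{JJ}$ is at least $n^{-4}$. For $t\in[0,6N]$ put

$$\theta=t/H,\qquad \hat\xi=\operatorname{sol}(c+\theta D^{-1}e,\ T_{JJ}).$$

The entries of $c+\theta D^{-1}e$ differ from those of $c+te_1$ by at most $6N/H$, and have absolute value at most $6N$. Two applications of (5), the second with $q'=0$, give

$$\|\hat\xi-\xi(t)\|\le n^4\sqrt n\,\frac{6N}{H}<\frac12,\qquad \|\hat\xi\|\le n^4\sqrt n\,6N\le\frac H2 . \tag{6}$$

Define $x$ by $x_J=D^{-1}\hat\xi$ and $x_i=0$ for $i\notin J$, and let $y=q+\theta e+Mx$. Then

$$y_J=D\,(c+\theta D^{-1}e+T_{JJ}\hat\xi),$$

which is nonnegative and complementary to $x_J$. Each row of $A$ has norm at most $\sqrt6$. Also $A^Tx$ is $A_0^T$ applied to $\hat\xi$ extended by zeros, so $\|A^Tx\|\le4\|\hat\xi\|\le2H$. Hence $y_i\ge5H-2\sqrt6H>0$ for $i\notin J$. It follows that $x=x(\theta)$.

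By (6), $x_n(\theta)$ lies alternately above and below $1/2$ at $2^k+1$ successive values of $\theta\ge0$. The algorithm must therefore pass through $2^k$ stages on which the slope of $x_n$ is nonzero and alternates in sign. None of these is the initial stage, where $x=0$. So at least $2^k$ pivots occur. ∎

## 5. THE CASE OF A HIDDEN MINKOWSKI MATRIX

A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. The matrix $M^T$ is *hidden Z* if there are Z-matrices $X,Y$ and vectors $r,s\ge0$ with

$$M^TX=Y,\qquad r^TX+s^TY>0. \tag{7}$$

It is *hidden Minkowski* if it is also a P-matrix. The following is [16, Theorem 3], with strict inequality and with the existence of $p$ included.

**Theorem 6.** *Let $M$ be a P-matrix, and let Z-matrices $X,Y$ and vectors $r,s\ge0$ satisfy (7). If $p>0$ and $X^Tp>0$, then $M_{LL}^{-1}p_L>0$ for every nonempty $L$, and the algorithm takes at most $n$ pivots. One such vector is $p=r+Ms$.*

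**Proof.** Let $D$ range over the diagonal matrices with entries in $[0,1]$, and put $B(D)=I-D+MD$. By linearity in each column, $\det B(D)$ is a convex combination of $1$ and the principal minors of $M$, so it is positive. For any $p$ with $X^Tp>0$, the vector $z(D)=B(D)^{-1}p$ is therefore continuous in $D$. It satisfies

$$\bigl[X^T(I-D)+Y^TD\bigr]\,z(D)=X^Tp>0 .$$

The matrix in brackets is a Z-matrix. If $z(D)\ge0$ and $z_i(D)=0$, row $i$ of the left side would be nonpositive. So $z(D)$ never meets the boundary of the nonnegative orthant. By connectedness, if it is positive for one $D$, it is positive for all $D$.

If $p>0$, then $z(0)=p$ is positive. Taking $D$ equal to $1$ on $L$ and $0$ elsewhere gives $M_{LL}^{-1}p_L=z_L(D)>0$. Theorem 1 gives the pivot bound.

For $p=r+Ms$, condition (7) gives $X^Tp=X^Tr+Y^Ts>0$. It also forces $r+s>0$, because $X$ and $Y$ are Z-matrices. The choice $D_{ii}=s_i/(r_i+s_i)$ has $z(D)=r+s>0$, and hence $p=z(0)>0$. ∎

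**Remark.** Multiplying the complementary bases by one matrix to obtain Z-matrices is also the starting point in [12]. The nonsingularity of $B(D)$ is a known property of P-matrices [8], and continuity arguments of this kind are familiar for Minkowski matrices. The simplification lies in applying such an argument directly to the vector $z(D)$.

Pang leaves open whether the concave regression matrix is hidden Z [16, Section 3]. In general it is not.

**Corollary 1.** *For $n\ge6$, the matrix $T_n$ is not hidden Z.*

**Proof.** It is a symmetric P-matrix. If it were hidden Z, Theorem 6 would provide a positive vector satisfying (1), contrary to Theorem 4. ∎

## 6. ON LEMKE'S METHOD

Lemke's method [9] treats $\theta$ in $y=q+\theta p+Mx$ as a nonnegative artificial variable. Its first pivot makes $\theta$ basic. Each later pivot brings in the complement of the variable that has just left, and the method ends with a solution when $\theta$ leaves. The last theorem of [16] is unaffected by our counterexamples. The proof below is Pang's argument with the tableau calculations replaced by one identity.

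**Theorem 7** (Pang [16, Theorem 4]). *Suppose that all principal minors of $M$ are nonzero and that $p>0$ satisfies (1). Then Lemke's method with artificial vector $p$ solves LCP$(q,M)$ in at most $n+1$ pivots.*

**Proof.** If $q\ge0$, no pivot is needed. Otherwise consider a step at which $x_t$ is entering and the basic variables are $\theta$, the entries of $x_L$, and the $y_j$ with $j\notin K:=L\cup\{t\}$. This is the situation after the first pivot, with $L=\emptyset$.

As $x_t$ increases, $y_K$ stays zero, and so does $x_j$ for $j\notin K$. The rates of change therefore satisfy

$$\dot x_K=-\dot\theta\,M_{KK}^{-1}p_K .$$

Since $\dot x_t=1$, condition (1) forces $\dot\theta<0$ and then $\dot x_K\ge0$. So some variable blocks, and it is either $\theta$ or a $y_j$ with $j\notin K$. In the first case the problem is solved. In the second, the same situation recurs with $K$ in place of $L$. Hence at most $n$ pivots follow the first. ∎
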